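# No Cheaper Tomorrow: The Approximation Threshold of Demand-Robust Vertex Cover under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

In demand-robust vertex cover we are given an explicit list of graphs on a common vertex set. Some vertices are bought now. One of the graphs is then revealed, and its cover must be completed at new prices. The goal is to minimize the total cost in the worst case. Dhamdhere, Goyal, Ravi and Singh introduced this problem and gave a 4-approximation, while its deterministic and stochastic versions have 2-approximations.

We show that, assuming the Unique Games Conjecture, the problem is NP-hard to approximate within any constant smaller than an explicit number $\rho=2.539\ldots$. This holds even with unit first-stage costs and one inflation factor per scenario. We match the bound with a deterministic $(\rho+\varepsilon)$-approximation for arbitrary costs. The natural linear program cannot reach this threshold: its integrality gap is exactly $2e/(e-1)=3.163\ldots$. Under the same conjecture, we also determine the trade-off between separate guarantees for the two stages.

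## 1 Introduction

Dhamdhere, Goyal, Ravi and Singh [3] introduced demand-robust covering problems, in which a partial solution is bought before the requirements are known and is completed afterwards. Later work improved their ratios for minimum cut and shortest path [5] and treated implicitly described families of scenarios [4, 7]. For vertex cover with an explicit list of scenarios, we know of no improvement on their factor of 4 [3, Theorem 5.1]. The best lower bound we know is the factor $2-\varepsilon$ inherited from ordinary vertex cover [11]. We close this gap under the Unique Games Conjecture (UGC) [10].

### 1.1 Relation to Stochastic Programming

The stochastic problem minimizes the expected cost over the scenarios instead of the maximum. For vertex cover it has a 2-approximation, due to Ravi and Sinha [17], so the second stage costs nothing in the approximation ratio. The factor 4 in [3] comes from a more general method of Shmoys and Swamy [18], which doubles the deterministic ratio.

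The concluding section of [3] asks how closely the stochastic and robust ratios of a problem are related. For vertex cover, our results show that under the UGC the two thresholds are $2$ and $2.539\ldots$.

### 1.2 Model and Notation

An instance consists of a vertex set $V$ and $m$ explicitly listed graphs $G_k=(V,E_k)$, called *scenarios*. Vertex $v$ costs $c_0(v)$ in the first stage and $c_k(v)$ in scenario $k$. Costs are nonnegative rationals. A solution is a list of sets $X_0,X_1,\dots,X_m$ such that $X_0\cup X_k$ is a vertex cover of $G_k$ for every $k\ge1$. Its cost is
$$c_0(X_0)+\max_{k\ge 1} c_k(X_k).$$
We call $c_k(X_k)$ the *recourse cost* of scenario $k$, and write OPT for the optimum. The instance *has inflation factors* if $c_k=\sigma_kc_0$ with $\sigma_k\ge1$ for all $k$.

We also consider separate guarantees for the two stages. Suppose we are given budgets $A,T>0$ such that some solution has first-stage cost at most $A$ and all recourse costs at most $T$. An *$(\alpha,\beta)$-approximation* finds, in polynomial time, a solution within the budgets $\alpha A$ and $\beta T$.

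### 1.3 Results

Let $\theta=0.1634\ldots$ be the unique positive root of
$$8e^{\theta}=7+2\ln2+6\theta+2\theta^2,$$
and put
$$a=\frac{e^{-\theta}}4=0.2123\ldots,\qquad \rho=\frac{2}{1-a}=2.539\ldots. \tag{1.1}$$
Figure 1 compares our bounds with the earlier ones.

| | Deterministic and stochastic | Demand-robust, earlier | Demand-robust, this paper |
|---|---|---|---|
| Approximation | 2 [17] | 4 [3] | $\rho+\varepsilon$ (Theorem 3.4) |
| Hardness under the UGC | $2-\varepsilon$ [11] | $2-\varepsilon$ [11] | $\rho-\varepsilon$ (Theorem 4.3) |
| Gap of the natural LP | 2 | between 2 and 4 | $2e/(e-1)$ (Theorem 5.2) |

**Figure 1.** Bounds for vertex cover. Here $\varepsilon>0$ is any constant.

Theorem 5.1 shows that, under the UGC, the boundary of the achievable pairs $(\alpha,\beta)$ is given by $2/\alpha+1/\beta=1$ and $\beta\ge2$. Thus the pair $(4,4)$ of [3] improves to $(3+\varepsilon,3+\varepsilon)$, and 3 is optimal among equal guarantees.

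A proof of the UGC has recently been announced [15]. We do not rely on it, and we state the conjecture as a hypothesis wherever it is needed.

### 1.4 Contributions

The threshold results from two different obstacles. A small scenario can lie entirely among the vertices that the first stage missed, but it can be solved exactly. A large scenario can be hard to solve, but a random first stage removes a predictable part of it. Since the scenarios are listed explicitly, the dividing line falls at $O(\log m)$ vertices, and there both exhaustive search and concentration apply. This is why the threshold lies below the LP gap, in contrast with the single-stage covering problems of Kumar, Manokaran, Tulsiani and Vishnoi [12].

In Section 2 we express both obstacles by one function of two variables and solve the resulting game.

In Section 3 we turn one player's strategy into an algorithm. It uses the decomposition of Nemhauser and Trotter [14], the round-or-cut method of Carr et al. [2], and pessimistic estimators [16]. Guessing the recourse cost is standard [5, 7]. Randomized rounding for stochastic vertex cover, with guarantees in expectation, appears in the work of Srinivasan [19].

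In Section 4 we turn the other player's strategy into a lower bound. The reduction follows the long-code approach of [11, 1] and uses Mossel's theorem [13] as in [12]. Related cyclic and balanced colorings appear in the work of Svensson [20] and of Guruswami and Lee [8]. The new element is a gadget that presents both obstacles on the same vertices: its scenarios are a family of small matchings together with their union.

Section 5 treats separate guarantees and the natural LP.

## 2 A Game that Defines the Threshold

For $u\le1$ and $s>0$, define
$$\lambda(u,s)=\begin{cases}0,&u<s,\\ \min\{1,\;u/(2s)\},&u\ge s.\end{cases}$$
This function is nondecreasing in $u$.

To interpret it, say that a vertex has *level* $u$ if it is bought to the extent $(1-u)/2$ in the first stage. It will turn out that $\lambda(u,s)$ is the fraction of such vertices that we can leave unbought if the recourse cost may grow by a factor $1/s$. The algorithm chooses $s$, and the adversary chooses the levels.

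Write $\ln^+x=\max\{0,\ln x\}$ and $J=\ln2+\theta+\theta^2=0.883\ldots$. By (1.1),
$$a(7+2J+4\theta)=2,\qquad \rho=2+\rho a,\qquad \tfrac15<a<\tfrac14. \tag{2.1}$$

**Lemma 2.1** *There is a random variable $s\in[a,1/2]$ such that $\mathbb E[1/s]=\rho$ and*
$$\mathbb E[1-\lambda(u,s)]\le\rho\,\frac{1-u}{2}\qquad\text{for all }u\le1.$$

**Proof:** Let
$$g(s)=\frac{\rho a}{s}\Big(1+2\ln^+\frac{s}{2a}\Big)$$
on $[a,1/2]$, and let $g=0$ elsewhere. Its integral is $\rho aJ<1$. Give $s$ the density $g$, and place the remaining probability at $1/2$. Integration and (2.1) give
$$\int\frac{g(s)}s\,ds=\rho a\Big(\frac2a-6-4\theta\Big)=\rho a(1+2J).$$
Hence $\mathbb E[1/s]=\rho a(1+2J)+2(1-\rho aJ)=\rho$.

The second claim is equivalent to $\mathbb E\lambda(u,s)\ge\rho(u-a)/2$. This is immediate for $u\le a$.

For $u\in[a,1/2]$ we have $\mathbb E\lambda(u,s)\ge u\Lambda(u)$, where
$$\Lambda(u)=\int_a^u\min\Big\{\frac1u,\frac1{2s}\Big\}g(s)\,ds.$$
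Since $u/2<2a$, we have $\int_0^{u/2}g=\rho a\ln^+(u/2a)$. Therefore
$$\Lambda'(u)=\frac{g(u)}{2u}-\frac1{u^2}\int_0^{u/2}g=\frac{\rho a}{2u^2}.$$
As $\Lambda(a)=0$, it follows that $u\Lambda(u)=\rho(u-a)/2$.

On $[1/2,1]$ the function $u\mapsto\mathbb E\lambda(u,s)$ is concave. The required linear bound holds at $u=1/2$, and at $u=1$ both sides equal 1. So it holds throughout. ∎

**Lemma 2.2** *There is a measure $\nu$ on $[a,1]$, of total mass $K=4J+2<6$, such that*
$$1+\int\frac{1-u}2\,d\nu=\frac K\rho
\qquad\text{and}\qquad
\frac1s+\int\big(1-\lambda(u,s)\big)\,d\nu\ge K\quad\text{for all }s>0.$$

**Proof:** Let
$$h(u)=\frac4u\Big(1+2\ln^+\frac1{4u}\Big)$$
on $[a,1/2]$, and let $h=0$ elsewhere. Let $\nu$ consist of the density $h$ and an atom of mass 2 at $u=1$. Then $\int h=4J$, and by (2.1),
$$\int u\,h(u)\,du=4-12a-8a\theta=aK.$$
So the first expression in the lemma equals $1+2J-aK/2=K(1-a)/2=K/\rho$.

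The second claim says that $\int\lambda(u,s)\,d\nu\le1/s$. If $s>1/2$, only the atom contributes, and it contributes at most $1/s$.

If $s\le1/2$, the atom contributes 2. It then suffices to show that
$$\Psi(s):=s\int\lambda(u,s)h(u)\,du=\int_s^{1/2}\min\{s,u/2\}\,h(u)\,du$$
is at most $1-2s$. For $a<s<1/2$ we have $2s>1/4$, so $\int_{2s}^\infty h=4\ln^+(1/4s)$. Thus
$$\Psi'(s)=-\frac s2h(s)+\int_{2s}^\infty h=-2.$$
Since $\Psi(1/2)=0$, we get $\Psi(s)=1-2s$ on $[a,1/2]$. For $s<a$, the fact that $h$ vanishes below $a$ gives $\Psi(s)\le\Psi(a)\le1-2s$. ∎

## 3 Approximating Robust Vertex Cover

**Linear Programming Formulation.** Fix budgets $A,T>0$. Let $\mathrm{vc}_k(W)$ be the minimum $c_k$-cost of a vertex cover of the induced graph $G_k[W]$. Let $\mathcal P(A,T)$ be the polytope of points with coordinates $x_v,y^k_v\in[0,1]$ that satisfy
$$c_0\cdot x\le A,\qquad c_k\cdot y^k\le T\qquad\forall k, \tag{3.1}$$
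$$x_v+y^k_v+x_{v'}+y^k_{v'}\ge1\qquad\forall k,\ \forall vv'\in E_k, \tag{3.2}$$
$$\sum_{v\in W}c_k(v)(x_v+y^k_v)\ge\mathrm{vc}_k(W)\qquad\forall k,\ \forall W\subseteq V. \tag{3.3}$$
Every solution within the two budgets gives a point of $\mathcal P(A,T)$. The right side of (3.3) is NP-hard to compute in general. We will need it only for graphs that have a vertex cover with $O(\log m)$ vertices.

### 3.1 Algorithm

Fix a rational constant $\varepsilon\in(0,1]$ and let $\delta=\varepsilon^2/\lceil\ln(4m/\varepsilon)\rceil$. The procedure below takes a point of the unit cube satisfying (3.1) and (3.2), and a rational $s\le1/2$ that is bounded below by a positive constant. Write $u_v=1-2x_v$.

> **Algorithm Round($s$)**
>
> 1. Let $U=\{v:u_v\ge s\}$.
> 2. For each scenario $k$:
>    - (a) Let $B_k=\{v\in U:x_v+y^k_v\ge1/2\}$. Split it into the *light* vertices $L_k=\{v\in B_k:c_k(v)\le\delta T\}$ and the *heavy* vertices $H_k=B_k\setminus L_k$.
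>    - (b) Find a half-integral optimum of the ordinary vertex cover LP on $G_k[U\setminus L_k]$ with costs $c_k$ [14]. Let $W_0,W_{1/2},W_1$ be the sets on which it equals $0,\frac12,1$.
>    - (c) Find a minimum-cost vertex cover $D$ of $G_k[W_{1/2}]$. If (3.3) fails for $k$ and $W_{1/2}$, return that inequality. Otherwise let $C_k=W_1\cup D$.
> 3. Put each $v$ in $X_0$ independently with probability $1-\lambda(u_v,s)$.
> 4. Let $X_k=C_k\cup(L_k\setminus X_0)$ for each $k$.

The output is feasible. Indeed, $X_0$ contains $V\setminus U$, the set $X_0\cup X_k$ contains $L_k$, and $C_k$ covers $G_k[U\setminus L_k]$. Note also that
$$y^k_v\ge u_v/2\ge s/2\qquad\text{for }v\in B_k. \tag{3.4}$$
For $W\subseteq V$, write $y_k(W)=\sum_{v\in W}c_k(v)y^k_v$.

**Claim 3.1** *Step 2(c) takes polynomial time.*

**Proof:** By (3.1) and (3.4), $|H_k|\le2/(\delta s)=O(\log 2m)$. By (3.2), $B_k$ covers $G_k[U]$, so $H_k\cap W_{1/2}$ covers $G_k[W_{1/2}]$.

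Enumerate the independent subsets $I$ of $H_k\cap W_{1/2}$. The cheapest cover that omits exactly $I$ from $H_k\cap W_{1/2}$ consists of the rest of that set and the neighbors of $I$ in $W_{1/2}$. There are polynomially many choices of $I$. ∎

**Lemma 3.2** *If Step 2 returns no inequality, then $c_k(C_k)\le y_k(U\setminus L_k)/s$ for every $k$.*

**Proof:** Every $v\in U$ has $x_v\le(1-s)/2$. We charge $D$ and $W_1$ to disjoint sets of vertices.

The cover $W_1\cup D$ costs at least the LP optimum of Step 2(b), which is $c_k(W_1)+c_k(W_{1/2})/2$. Hence $c_k(W_{1/2})\le2c_k(D)$. By (3.3),
$$y_k(W_{1/2})\ge c_k(D)-\frac{1-s}2\,c_k(W_{1/2})\ge s\,c_k(D).$$

Next take an optimal dual solution $f$ of the LP in Step 2(b). It gives the edges nonnegative weights, with total at most $c_k(v)$ at each vertex $v$. By complementary slackness, this total equals $c_k(v)$ for $v\in W_1$, and each edge of positive weight at $W_1$ has its other end in $W_0$. By (3.2), every edge $vv'$ of $G_k[U]$ has $y^k_v+y^k_{v'}\ge s$. Summing over the edges between $W_1$ and $W_0$,
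$$s\,c_k(W_1)=s\sum f_{vv'}\le\sum f_{vv'}(y^k_v+y^k_{v'})\le y_k(W_0\cup W_1).$$
Adding the two bounds proves the lemma. ∎

**Lemma 3.3** *Round($s$) can be made deterministic, with polynomial running time, so that it returns either a violated inequality (3.3) or a solution with*
$$c_0(X_0)\le(1+\varepsilon)\sum_vc_0(v)\big(1-\lambda(u_v,s)\big),\qquad c_k(X_k)\le(1+2\varepsilon)\frac Ts\quad\forall k.$$

**Proof:** Let $Y_k=c_k(L_k\setminus X_0)$. For $v\in L_k$, (3.4) gives $\lambda(u_v,s)\le u_v/(2s)\le y^k_v/s$. Hence $\mathbb EY_k\le y_k(L_k)/s$.

The variable $Y_k$ is a sum of independent terms in $[0,\delta T]$, and $e^\varepsilon-1\le\varepsilon(1+\varepsilon)$. Therefore
$$\mathbb E\exp\Big(\frac{\varepsilon Y_k}{\delta T}\Big)\le\exp\Big(\frac{\varepsilon(1+\varepsilon)\,\mathbb EY_k}{\delta T}\Big).$$
Consider
$$\Phi=\frac{c_0(X_0)}{(1+\varepsilon)\,\mathbb Ec_0(X_0)}+\sum_k\exp\Big(\frac{\varepsilon\,\big(Y_k-(1+\varepsilon)\mathbb EY_k-\varepsilon T\big)}{\delta T}\Big).$$
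If $\mathbb Ec_0(X_0)=0$, the first stage always costs zero and we omit the first term. We have
$$\mathbb E\Phi\le\frac1{1+\varepsilon}+me^{-\varepsilon^2/\delta}\le1-\frac\varepsilon4.$$

The conditional expectations of $\Phi$ are explicit sums of products, and can be computed to inverse-polynomial accuracy in polynomial time. Fixing the random choices one at a time therefore gives an outcome with $\Phi<1$.

Each term of $\Phi$ is then less than 1. This gives the first-stage bound, and it gives $Y_k\le(1+\varepsilon)y_k(L_k)/s+\varepsilon T$. Adding Lemma 3.2 and using $y_k(U)\le T$ gives the recourse bound. ∎

**Theorem 3.4** *For every constant $\varepsilon>0$, demand-robust vertex cover with arbitrary costs has a deterministic polynomial-time $(\rho+\varepsilon)$-approximation.*

**Proof:** Given a point of the unit cube satisfying (3.1) and (3.2), choose $s\in[1/5,1/2]$ to minimize
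$$F(s)=\sum_vc_0(v)\big(1-\lambda(u_v,s)\big)+\frac Ts.$$
This function is lower semicontinuous, and it is affine in $1/s$ between consecutive breakpoints $u_v$ and $u_v/2$. So it suffices to try the breakpoints in the interval and its two endpoints. By Lemma 2.1, the minimum is at most $\rho(c_0\cdot x+T)\le\rho(A+T)$. Round($s$) thus returns either a violated inequality or a solution of cost at most $(1+2\varepsilon)\rho(A+T)$.

The ellipsoid method decides in polynomial time whether a rational polytope is empty, given a separation oracle and a polynomial bound on the encoding length of each defining inequality [6, Theorem 6.4.1]. Run it on $\mathcal P(A,T)$. At each query point, check the bounds on the variables, (3.1) and (3.2). If these hold, call Round as above. Stop as soon as a solution is returned.

If no solution is ever returned, every query was answered by a violated inequality. These answers are valid both for $\mathcal P(A,T)$ and for the empty set. The method must then report emptiness, so $\mathcal P(A,T)$ is empty.

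Finally, scale the costs to integers. Try all $A$ and $T$ of the form $\varepsilon(1+\varepsilon)^i$, $i\ge 0$, up to the first value exceeding the sum of all costs, and keep the best solution. For some pair the polytope is nonempty and $A+T\le(1+\varepsilon)\mathrm{OPT}+2\varepsilon$. If $\mathrm{OPT}\ge1$, the resulting cost is $(\rho+O(\varepsilon))\mathrm{OPT}$. If $\mathrm{OPT}=0$ and $\varepsilon$ is small, the cost is less than 1 and hence zero. Rescaling $\varepsilon$ completes the proof. ∎

## 4 A Matching Lower Bound

### 4.1 A Structural Lemma for the Hard Instances

We use two published results.

**Unique Games.** An instance is a bipartite multigraph with sides $P$ and $W$, with a permutation $\pi_e$ of $[q]$ on each edge. A labeling $\phi:P\cup W\to[q]$ satisfies $e=(p,w)$ if $\pi_e(\phi(w))=\phi(p)$. Khot and Regev [11, Section 3] showed that the UGC implies the following. For every $\zeta>0$ there is a $q$ such that, on instances in which all vertices of $W$ have the same degree, it is NP-hard to distinguish between these cases:

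- Some labeling satisfies all edges incident to a set $W'\subseteq W$ with $|W'|\ge(1-\zeta)|W|$.
- No labeling satisfies more than a $\zeta$ fraction of the edges.

In the second case $q\ge1/\zeta$, since a random labeling satisfies each edge with probability $1/q$.

**Functions with small influences.** For $g:\mathbb Z_N^q\to[0,1]$, let $\mathrm{Inf}_i(g)$ be the expected variance of $g$ in coordinate $i$ when the other coordinates are fixed at random. Let $\mathcal D$ be a distribution on $\mathbb Z_N^N$ with uniform marginals. Suppose that any two points of its support are joined by a path in the support that changes one entry at a time. Draw $\omega^0,\dots,\omega^{N-1}\in\mathbb Z_N^q$ by sampling $(\omega^0_i,\dots,\omega^{N-1}_i)$ from $\mathcal D$, independently for each $i$.

Mossel [13, Theorem 1.14 and Lemma 2.9] proved that for every $\eta>0$ there are $\kappa,\gamma>0$, independent of $q$, such that
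$$\mathbb Eg\ge\eta\ \text{ and }\ \max_i\mathrm{Inf}_i(g)\le\kappa\quad\Longrightarrow\quad\mathbb E\prod_jg(\omega^j)\ge\gamma. \tag{4.1}$$
(Connectivity makes the correlations in that theorem less than 1, so its Gaussian lower bound is positive.)

**Lemma 4.1** *Assume the UGC and fix an even $N\ge20$. Given a set $V$ with $|V|\ge N$ and a family $\mathcal T$ of tuples $(v_j)_{j\in\mathbb Z_N}$, each consisting of $N$ distinct elements of $V$, it is NP-hard to distinguish between the following cases.*

- ***Yes:** There is a coloring $\chi:V\to\mathbb Z_N\cup\{\ast\}$ in which each color is used at most $|V|/N$ times, such that every tuple has some $b\in\mathbb Z_N$ with*
$$\chi(v_j)\in\{b+j,\ b+j+1,\ b+j+2,\ \ast\}\qquad\text{for all }j.$$
- ***No:** Every $S\subseteq V$ with $|S|\ge|V|/N$ contains all entries of some tuple.*

**Proof:** Let $\mathcal D$ be the distribution of $(b+j+\xi_j)_{j\in\mathbb Z_N}$, where $b\in\mathbb Z_N$ and the bits $\xi_j\in\{0,1\}$ are uniform and independent. Its marginals are uniform. Its support is connected: the bits can be changed one at a time, and $b$ with all bits 1 gives the same point as $b+1$ with all bits 0.

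Take $\kappa,\gamma$ from (4.1) with $\eta=1/(2N)$. Choose $\zeta>0$ so small that
$$\zeta<\frac1N,\qquad\zeta<\frac{\kappa^2}{2N^3},\qquad N^22^{-1/\zeta}<\gamma.$$

*Construction.* Given a Unique Games instance for this $\zeta$, let $V=W\times\mathbb Z_N^q$. Write $(\omega\circ\pi)_i=\omega_{\pi(i)}$. For each non-isolated $p\in P$, consider the following experiment, in which all choices are uniform and independent. Choose $z\in\mathbb Z_N^q$. For each $j\in\mathbb Z_N$, choose an edge $e_j=(p,w_j)$ at $p$ and vectors $\xi^j,\tilde\xi^j\in\{0,1\}^q$, and put
$$v_j=\big(w_j,\ (z+j\mathbf 1+\xi^j+\tilde\xi^j)\circ\pi_{e_j}\big).$$
Let $\mathcal T$ consist of all possible outcomes, over all $p$, that have distinct entries. Since $N$ and $q$ are constants, this takes polynomial time.

*Completeness.* Let $\chi(w,\omega)=\omega_{\phi(w)}$ for $w\in W'$, and let $\chi(w,\omega)=\ast$ otherwise. Each color is used at most $|V|/N$ times. If $w_j\in W'$, then
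$$\chi(v_j)=z_{\phi(p)}+j+\xi^j_{\phi(p)}+\tilde\xi^j_{\phi(p)}.$$
So we may take $b=z_{\phi(p)}$.

*Soundness.* Suppose that no labeling satisfies more than a $\zeta$ fraction of the edges, but some $S$ with $|S|\ge|V|/N$ contains no tuple. Define
$$g_w(\omega)=\Pr_{\tilde\xi\in\{0,1\}^q}\big[(w,\omega+\tilde\xi)\in S\big],\qquad g_p(\omega)=\mathop{\mathbb E}_{e=(p,w)}g_w(\omega\circ\pi_e).$$

We first bound the total influence of $g_w$. Averaging over $\tilde\xi$ multiplies a Fourier character with $d$ nontrivial coordinates by a number of modulus at most $\cos^d(\pi/N)$. By Parseval's identity,
$$\sum_i\mathrm{Inf}_i(g_w)\le\max_d\ d\cos^{2d}(\pi/N)\le\frac1{\sin^2(\pi/N)}\le\frac{N^2}4.$$
Hence the list $\{i:\mathrm{Inf}_i(g_w)\ge\kappa/2\}$ has at most $N^2/(2\kappa)$ members.

Call $p$ *dense* if $\mathbb Eg_p\ge1/(2N)$. If $p$ is the endpoint of a random edge, the average of $\mathbb Eg_p$ is $|S|/|V|$, by regularity of $W$. So at least a $1/(2N)$ fraction of the edges have a dense endpoint.

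In the experiment at $p$, all entries lie in $S$ with probability
$$\mathbb E\prod_jg_p(z+j\mathbf 1+\xi^j).$$
By the choice of $S$, this event requires two entries to coincide. Conditioned on everything except $\tilde\xi^j$, the entry $v_j$ is uniform on $2^q$ points. The probability is therefore at most $N^22^{-q}<\gamma$. By (4.1), each dense $p$ has a coordinate of influence greater than $\kappa$ on $g_p$. Use it as the label $\phi(p)$.

Influence is convex in the function and is at most 1. So at least a $\kappa/2$ fraction of the edges $e=(p,w)$ at a dense $p$ have $\pi_e^{-1}(\phi(p))$ in the list of $w$. Label each $w$ with a random member of its list, and choose all remaining labels arbitrarily. The expected fraction of satisfied edges is at least
$$\frac1{2N}\cdot\frac\kappa2\cdot\frac{2\kappa}{N^2}>\zeta,$$
a contradiction. ∎

### 4.2 The Gadget

Take an instance $(V,\mathcal T)$ of Lemma 4.1. Let $u=2t/N$ with $t\in\{2,\dots,N/2\}$, and let $0<\mu\le1$. The *gadget of level $u$ and weight $\mu$* is a copy of $V$ in which each vertex has first-stage cost $\mu/|V|$. It has two kinds of scenarios.

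- Each tuple gives a *matching scenario*, with the edges $v_jv_{j+N/2}$ for $0\le j<N/2$. In it every vertex costs $1/t$.
- The *union scenario* contains the edges of all these matchings. In it every vertex costs $N/(t|V|)$.

Both prices exceed the first-stage price.

**Lemma 4.2** *In the Yes case, the gadget has a solution with all recourse costs at most 1 and first-stage cost at most*
$$\mu\Big(\frac{1-u}2+\frac3N\Big).$$
*In the No case, for every $s>0$, any solution with all recourse costs at most $1/s$ has first-stage cost at least*
$$\mu\Big(1-\lambda(u,s)-\frac1N\Big).$$

**Proof:** In the Yes case, let $d=N/2+2-t$. In the first stage, buy the vertices with colors $\ast,0,\dots,d-1$. This costs at most $\mu(d+1)/N$, which is the stated bound.

In a matching scenario, we have bought $v_j$ whenever $b+j\in\{0,\dots,d-3\}$. These $d-2<N/2$ indices are cyclically consecutive, so they belong to different edges. At most $N/2-(d-2)=t$ edges remain, and covering them costs at most 1.

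In the union scenario, buy the $t$ colors $d,\dots,N/2+1$, at cost at most 1. The remaining vertices have colors in $\{N/2+2,\dots,N-1\}$, and any two of these colors are at cyclic distance at most $N/2-3$. The ends of an edge, if neither is colored $\ast$, have colors at cyclic distance at least $N/2-2$. So every edge is covered.

In the No case, let $\ell$ be the fraction of vertices not bought in the first stage. We must show that $\ell\le\lambda(u,s)+1/N$, so we may assume $\ell\ge1/N$. The unbought vertices then contain a tuple. Its matching scenario costs at least $N/(2t)=1/u$, and hence $u\ge s$.

The vertices that remain unbought after the union scenario form an independent set. This set contains no tuple, so it has fewer than $|V|/N$ members. The union scenario therefore costs at least $(\ell-1/N)\cdot2/u$. It follows that
$$\ell\le\min\Big\{1,\frac u{2s}\Big\}+\frac1N=\lambda(u,s)+\frac1N.\qquad∎$$

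**Theorem 4.3** *Assume the UGC. For every constant $\varepsilon>0$, demand-robust vertex cover is NP-hard to approximate within $\rho-\varepsilon$. This holds even for instances with unit first-stage costs and inflation factors.*

**Proof:** Let $\nu$ be the measure of Lemma 2.2, and let $N\ge20$ be a large even constant. For $t=2,\dots,N/2$, let $\nu_t$ be the mass of the interval $[2t/N,\,2(t+1)/N)$. These intervals cover the support of $\nu$.

For each $t$, take $\lceil N^2\nu_t\rceil$ gadgets of level $2t/N$ and weight $N^{-2}$. Our instance is the disjoint union of these gadgets, and its scenarios are those of the individual gadgets. Within a scenario, all vertices of the instance have that scenario's price. All first-stage costs are equal, so after scaling the instance has the required form.

The total weight $\mu_t$ at level $2t/N$ satisfies $\nu_t\le\mu_t\le\nu_t+N^{-2}$, and $\sum_t\mu_t<6$. In the Yes case, Lemmas 4.2 and 2.2 give
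$$\mathrm{OPT}\le1+\sum_t\mu_t\Big(\frac{1-2t/N}2+\frac3N\Big)\le1+\int\frac{1-u}2\,d\nu+\frac{25}N=\frac K\rho+\frac{25}N.$$

In the No case, take any solution, and let $1/s$ be any positive upper bound on its recourse costs. Since $\lambda$ is nondecreasing in $u$, the same lemmas give
$$c_0(X_0)+\frac1s\ge\sum_t\mu_t\big(1-\lambda(2t/N,s)\big)-\frac6N+\frac1s\ge\int\big(1-\lambda(u,s)\big)\,d\nu+\frac1s-\frac6N\ge K-\frac6N.$$
Letting $1/s$ decrease to the largest recourse cost shows that $\mathrm{OPT}\ge K-6/N$. The ratio of the two bounds tends to $\rho$ as $N$ grows. ∎

## 5 Limits of Other Approaches

The 4-approximation of [3] charges the two stages separately, and it compares its cost with the natural LP. We determine the best possible result under each restriction.

### 5.1 Separate Guarantees for the Two Stages

**Theorem 5.1** *For all constants $\beta\ge2$ and $\varepsilon>0$, there is a $\big(\frac{2\beta}{\beta-1}+\varepsilon,\ \beta+\varepsilon\big)$-approximation. Assuming the UGC and $\mathrm P\ne\mathrm{NP}$, there is no $(\alpha,\beta)$-approximation for positive constants $\alpha,\beta$ with $\beta<2$, or with $\beta\ge2$ and $\alpha<\frac{2\beta}{\beta-1}$.*

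**Proof:** For the algorithm we may assume that $\beta$ is rational. Use the ellipsoid procedure of Theorem 3.4 with the given budgets and the fixed value $s=1/\beta$. We have
$$1-\lambda(u,s)\le\frac{1-u}{1-s}.$$
Indeed, the right side exceeds 1 when $u<s$, and $\lambda(u,s)\ge u$ when $s\le u\le1$. By Lemma 3.3, the first stage costs at most $(1+\varepsilon)\frac{2\beta}{\beta-1}A$ and each recourse costs at most $(1+2\varepsilon)\beta T$. Now rescale $\varepsilon$.

For the lower bound, use one gadget of weight 1 and level $u$, with budgets $A=(1-u)/2+3/N$ and $T=1$. These budgets can be met in the Yes case. In the No case, recourse costs of at most $\beta$ force a first-stage cost of at least $1-\lambda(u,1/\beta)-1/N$.

- If $\beta<2$, take $u=1$. The forced cost is at least $1-\beta/2-1/N$, while $A=3/N$.
- If $\beta\ge2$, let $u$ be the largest multiple of $2/N$ strictly below $1/\beta$. The forced cost is $1-1/N$, while $A$ tends to $(\beta-1)/(2\beta)$.

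In both cases the forced cost exceeds $\alpha A$ for large $N$. An $(\alpha,\beta)$-approximation would therefore distinguish the two cases of Lemma 4.1. ∎

### 5.2 The Natural Linear Program

The natural LP minimizes $c_0\cdot x+\max_kc_k\cdot y^k$ over the unit cube subject to (3.2). Its gap is the usual factor 2 multiplied by the constant of randomized ski rental [9].

**Theorem 5.2** *The integrality gap of the natural LP is exactly $2e/(e-1)$. The lower bound holds for instances with inflation factors.*

**Proof:** Given a feasible point, let $T=\max_kc_k\cdot y^k$ and choose $s$ uniformly from $[1/e,1]$. With $u_v$ and $B_k$ defined as in Section 3.1, let $X_0=\{v:u_v<s\}$ and $X_k=B_k$. This solution is feasible, and by (3.4) all its recourse costs are at most $2T/s$. Moreover,
$$\Pr[v\in X_0]\le\frac{2e}{e-1}\,x_v,\qquad\mathbb E[2/s]=\frac{2e}{e-1}.$$
Some value of $s$ therefore gives the upper bound.

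For the lower bound, let $\nu'$ have density $2/u^2$ on $[1/e,1]$ and an atom of mass 2 at 1. Its total mass is $2e$, and integration gives
$$1+\int\frac{1-u}2\,d\nu'=e-1,\qquad\nu'\big([0,s)\big)+\frac2s\ge2e\quad\text{for all }s>0.$$
For a large $N$, move each point of this measure down to a multiple of $1/N$. This preserves the inequality and increases the first expression by at most $e/N$.

For each resulting level $u$, of mass $\mu>0$, create $N^2$ vertices of first-stage cost $\mu/N^2$. For every $N$ of these vertices, create a scenario consisting of the clique on them, with price $2/(uN)$ per vertex. Set $x_v=(1-u)/2$, and set $y^k_v=u/2$ on the clique of scenario $k$. This point is feasible and has value at most $e-1+e/N$.

Now suppose an integral solution has all recourse costs at most $(1-1/N)\,2/s$. Covering an untouched clique of level $u$ costs $(1-1/N)\,2/u$. So at every level $u<s$, the first stage leaves fewer than $N$ vertices unbought. Hence
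$$c_0(X_0)+\Big(1-\frac1N\Big)\frac2s\ge\Big(1-\frac1N\Big)2e.$$
As in Theorem 4.3, this gives $\mathrm{OPT}\ge(1-1/N)\,2e$. An arbitrarily small perturbation makes the costs rational, and letting $N$ grow proves the theorem. ∎

## 6 Conclusion and Open Problems

The factor 4 for demand-robust vertex cover can be lowered to any constant above $\rho=2.539\ldots$. Assuming the UGC and $\mathrm P\ne\mathrm{NP}$, it cannot be lowered below $\rho$.

Two questions remain. First, our hard instances use different inflation factors in different scenarios, and we do not know the threshold when all scenarios share one factor. Second, Lemma 3.2 depends on half-integrality. It would be interesting to find a replacement for hypergraphs of rank $f\ge3$, where the method of [3] gives the ratio $2f$.
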